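\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}

\title{How Much Capacity Can a Smarter Gas Meter Recover?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blockchain with many resources usually enforces its block limit with a few gas counters, and gives up capacity in return. Lavee, Nisan, Pai and Resnick expressed the worst-case loss $\alpha_1$ of the best single gas measure through a zero-sum game, and proposed $k$-dimensional linear measures to reduce it. We determine how much more can be gained by giving up linearity. A \emph{meter} is any deterministic automaton that reads the operations of a block and decides whether it is valid. It uses $k$ \emph{words} if it has $O(B^k)$ states, where the instruction set is fixed and the block capacity $B$ grows. We prove that, on every instruction set, every $k$-word meter has loss at least $\alpha_1/k$, and that this remains true with $o(B^{k+1})$ states. In particular, ordinary gas is optimal among all meters with $o(B^2)$ states. Over all instruction sets, the supremum of the factor by which $k$ words improve on the best $k$-dimensional gas measure is exactly $k$. If the state may not depend on the order of the operations, the optimal loss is that of the best matrix of rank at most $k$ that dominates the resource matrix, and the supremum falls to $\Theta(\sqrt{k})$.
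\end{abstract}

\section{Introduction and Motivation}

A validator that replays a block keeps a short running summary of the work done so far, and uses it to decide whether the block is too large. In Bitcoin the summary is a weighted byte count. In Ethereum it consists of a gas total and a blob total. The machines behind these summaries have many more resources, so a rule that protects all of them must turn away some blocks that the hardware could have handled.

Lavee, Nisan, Pai and Resnick \cite{LNPR25} measured this loss. For any instruction set, the best single gas measure loses a factor $\alpha_1$, the reciprocal of the value of a game between operations and resources. They also introduced $k$-dimensional gas measures, and asked how the loss trades off against $k$. All of their rules are linear: each operation adds fixed amounts to the counters, and each counter has its own limit. But a protocol is free to use its memory in other ways. It could cancel one counter against another, reassign a counter to whichever resource looks busiest, or pack many approximate counters into one word. How much could a clever rule of this kind recover?

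Suppose, for example, that there are two independent resources, each with room for $B$ operations. One counter loses a factor of $2$, and two counters lose nothing. Now allow $B^{1.99}$ states. This is enough to write down the total number of operations exactly, together with the leading $99\%$ of the digits of the first resource's usage. One might expect almost no loss. We show that the loss still tends to $2$, however the states are used.

This is a case of our main result (Theorem~\ref{th:main}): for any fixed instruction set, as the capacity $B$ grows, every deterministic rule with $o(B^{k+1})$ states loses at least $\alpha_1/k$. Within this limit nonlinear rules can be very useful. For per-account limits like those of Solana we find the optimal loss with $k$ words as the number of accounts grows (Theorem~\ref{th:accounts}). It can be smaller than that of every $k$-dimensional gas measure by a factor arbitrarily close to $k$. We then characterize the optimal loss of rules whose state ignores the order of operations (Theorems~\ref{th:rank} and~\ref{th:sqrt}).

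Other work on multidimensional fees studies prices, welfare and utilization \cite{DECA23,KKPZ25,WSLV26}. The closest results to our lower bound concern data streams. Wang \cite{Wan24} proved that estimating the frequencies of all $k$ letters in a stream of length $T$, to within $T/(3(k-1))$, requires branching programs of width $\Omega(T/k)^{k-1}$. Our problem differs in that the gap may be a large factor, the resource matrix is arbitrary, and the hard stream must itself be a feasible block. Chakrabarti and Kale \cite{CK16} handle large approximation factors for frequency moments, but their bounds do not grow with the stream length, so they do not limit the number of words as $B$ grows. We take from \cite{ABJ22,Wan24} the idea of labeling a state by the extreme counts of the streams that reach it. Our addition is to shift the labels at random, in the spirit of the isolation lemma \cite{MVV87}, and then build the block greedily. This gives both the sharp exponent and the sharp loss.

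\section{Model}

We use the resource model of \cite{LNPR25}. There are $m$ operations and $n$ resources, and operation $i$ uses $w_{ij}$ units of resource $j$. We choose units so that all resources have the same integer capacity $B$ and all entries of the \emph{system} $W=(w_{ij})$ lie in $[0,1]$. The gas cost of operation $i$ is $g_i=\max_j w_{ij}$, which we assume is positive. The \emph{load} of a vector $x\ge 0$ of operation counts is
\[
\norm{x}=\max_j\sum_i x_iw_{ij},
\qquad\text{and we write}\qquad P=\{x\ge0:\norm{x}\le1\}.
\]
For any matrix $M$ with one row per operation, let
\[
\ell(M)=\max_{x\in P}\ \max_r\sum_i x_iM_{ir}.
\]
A \emph{$k$-dimensional gas measure} is a non-negative $m\times k$ matrix $A$ such that $\norm{x}\le\max_r\sum_ix_iA_{ir}$ for all $x\ge0$. Its loss is $\ell(A)$, and $\alpha_k$ denotes the infimum of this loss. This covers both the partitions and the factorizations of \cite{LNPR25}. By Observation~1 and Theorem~1 of that paper,
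\[
\alpha_1=\max_{x\in P}\ g\cdot x,
\]
and $1/\alpha_1$ is the value of the zero-sum game with payoffs $w_{ij}/g_i$ in which the row player minimizes.

A \emph{block} is a finite sequence $\sigma$ of operations. Its load is that of its count vector $x(\sigma)$, and it is \emph{feasible} if the load is at most $B$.

\begin{definition}
A \emph{meter} is a deterministic finite automaton that reads a block one operation at a time. It has \emph{loss} $\alpha$ at capacity $B$ if it accepts every feasible block and rejects every block of load more than $\alpha B$. It is \emph{order-independent} if the state reached by $\sigma$ depends only on $x(\sigma)$.
\end{definition}

As in \cite{LNPR25}, the loss is the factor by which the hardware must be enlarged if the protocol is to admit all feasible blocks safely. We place no restriction on how a meter computes its next state.

\begin{definition}
Fix $W$. A family of meters, one for each capacity $B$, uses \emph{$k$ words} if its meters have $O(B^k)$ states. The constant may depend on $W$. We write $\mu_k$ for the infimum of the losses of $k$-word families, and $\lambda_k$ for the same infimum over order-independent families.
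\end{definition}

Gas measures are a special case. The proof of this observation, like all other proofs, is in Appendix~\ref{app:proofs}.

\begin{observation}\label{obs:chain}
For every system and every $k\ge 1$, we have $\mu_k\le\lambda_k\le\alpha_k\le\alpha_1\le k\alpha_k$.
\end{observation}

\section{Results}

The last inequality of Observation~\ref{obs:chain} holds because $k$ linear counters can be added up into one. A general meter has no counters to add. Nevertheless it obeys the same bound.

\begin{theorem}\label{th:main}
Let $W$ be any system and let $p=\min\{m,n\}$. If a meter with $Z$ states has loss $\alpha$ at capacity $B$, then for every integer $k\ge1$,
\[
\alpha\ \ge\ \frac{\alpha_1}{k}-\frac{3p\,Z^{1/(k+1)}}{B}.
\]
In particular, for fixed $W$, a family with $o(B^{k+1})$ states has loss at least $\alpha_1/k$. Hence $\mu_k\ge\alpha_1/k$ and $\mu_1=\alpha_1$.
\end{theorem}

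The exponent cannot be improved: with $k+1$ independent resources we have $\alpha_1/k>1$, while $O(B^{k+1})$ states give loss $1$. More generally, take $W$ to be the $n\times n$ identity and fix $1\le\alpha<n$. The theorem says that distinguishing maximum frequency at most $B$ from maximum frequency above $\alpha B$, in a stream over $n$ letters, takes $\Omega(B^{\lceil n/\alpha\rceil})$ states. For integer $\alpha$ this is matched by one counter for each group of $\alpha$ letters.

The idea of the proof is as follows. At each state, label every operation by the most gas that it might have used so far, and shift each operation's labels by a small random amount. A given state has $k+1$ nearly equal labels with probability $O(B^{-k})$, so only $o(B)$ states do. Now feed the meter a feasible block of gas about $\alpha_1B$, always choosing the remaining operation with the lowest label. Since at most $k$ labels are usually near the bottom, every $k$ units of gas raise the bottom by about one. In the end the meter cannot rule out that a single operation has used about $\alpha_1B/k$ gas.

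Can a meter approach this bound when gas measures cannot? Solana limits both the total work in a block and the work that writes to any one account. The following system is a simple model of such limits.

\begin{definition}
For integers $a\ge2$, $s\ge1$ and $N\ge as$, the \emph{account system} has $N$ accounts and one operation for each set of $s$ accounts. The operation uses one unit of each of these accounts and $1/a$ units of a shared resource.
\end{definition}

A block is thus feasible if it has at most $aB$ operations and touches no account more than $B$ times. Here $g_i=1$ for all $i$, and $\alpha_1=a$.

\begin{theorem}\label{th:accounts}
Fix $a$, $s$ and $k$. The account system has $\alpha_k=a$ whenever $N\ge aks$, and
\[
\lim_{N\to\infty}\lambda_k=a,
\qquad
\lim_{N\to\infty}\mu_k=1+(a-1)\min\Bigl\{1,\frac sk\Bigr\}.
\]
Both limits are unchanged if $o(B^{k+1})$ states are allowed.
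\end{theorem}

For $k>s$, the meter that attains the second limit is a version of the Misra--Gries algorithm \cite{MG82}. It stores $k$ counters and the names of $k-1$ accounts. Table~\ref{tab:accounts} gives some values. When $k\le s$, no use of the additional words lowers the limiting loss. When $s=1$ and $a$ is large, they lower it by almost a factor of $k$, although additional gas dimensions do nothing.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
\textbf{Rule} & $k=1$ & $k=2$ & $k=3$ & $k=9$\\
\hline\hline
Gas measure or order-independent meter & 10 & 10 & 10 & 10\\
\hline
Any meter, $s=3$ & 10 & 10 & 10 & 4\\
\hline
Any meter, $s=1$ & 10 & 5.5 & 4 & 2\\
\hline
\end{tabular}
\caption{\small Optimal loss in the account system with $a=10$, as $N\to\infty$.}
\label{tab:accounts}
\end{table}

\begin{corollary}\label{cor:k}
For every $k$, the supremum of $\alpha_k/\mu_k$ over all systems is exactly $k$.
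\end{corollary}

\section{Order-Independent Meters}

In the Misra--Gries meter, the effect of a transaction on the counters depends on what came before it. This is awkward for pricing and for parallel execution, and a designer may well insist that order should not matter. How much room for improvement is then left?

\subsection{A Rank Characterization}

The factorization approach of \cite{LNPR25} bounds $W$ from above by a product $AC$ of non-negative matrices, with the columns of $C$ summing to at most one, and limits each of the $k$ totals in $A^{\mathsf T}x$. One can relax this by allowing arbitrary real factors and placing the limits on $C^{\mathsf T}A^{\mathsf T}x$, which is computable from the same $k$ totals. No order-independent $k$-word family does better than this relaxation.

\begin{theorem}\label{th:rank}
For every system and every $k$,
\[
\lambda_k=\inf\{\ell(M): M\ge W\text{ entrywise},\ \operatorname{rank}M\le k\}.
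\]
The optimal loss is the same if $o(B^{k+1})$ states are allowed.
\end{theorem}

Reductions of path-independent automata to linear sketches are known for streams with deletions \cite{Gan08,LNW14,KP20}. Like them, our proof takes a quotient by the differences of colliding inputs. Blocks have no deletions, and loads matter only up to $O(B)$, so we must also move between equivalent blocks without making any count negative, using only $o(B)$ slack.

\subsection{Comparison with Gas Measures}

The characterization lets us bound the advantage of all order-independent meters at once.

\begin{theorem}\label{th:sqrt}
For every $k$, every system satisfies $\alpha_k\le2\sqrt{k}\,\lambda_k$, and some system satisfies $\alpha_k\ge\frac{1}{10}\sqrt{k}\,\lambda_k$.
\end{theorem}

The first part uses the determinant argument for volumetric spanners \cite{BMV23}; see \cite{Bar14} for related approximations of convex bodies. The second uses the polynomial codes of Kautz and Singleton \cite{KS64}, in the way that such codes are used for deterministic frequency sketches \cite{NNW14}.

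\section{Practical Bounds}

So far we have mostly fixed the instruction set and let the capacity grow. We now consider a given capacity, and then review what the model assumes.

\subsection{Counting Bits}

Theorem~\ref{th:main} already has force at moderate sizes. Take two independent resources and $B=2^{24}$. A $26$-bit gas counter has loss $2$, and $49$ bits suffice for loss $1$. By the theorem, every meter with $32$ bits has loss more than $1.97$.

If we ignore logarithmic factors in the memory, the bound $\alpha_1/k$ can be met up to an additive $2$ on \emph{every} system. This follows from the standard merge-and-reduce technique \cite{BCEG07}.

\begin{theorem}\label{th:bits}
Let $\gamma=\min_ig_i$ and $L=\lceil\log_2(2\alpha_1B/\gamma)\rceil$. For every system, capacity $B$ and integer $k\ge1$, there is a meter with loss $2+\alpha_1/k$ whose state takes $O(kL^3\log(3n)\log(2m))$ bits.
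\end{theorem}

\begin{corollary}\label{cor:bits}
For every system, if $B\ge2\min\{m,n\}$ and $3\le\alpha\le\alpha_1/2$, then the least number of bits in a meter of loss $\alpha$ is $\alpha_1/\alpha$, up to factors polylogarithmic in $m$, $n$ and $B/\gamma$.
\end{corollary}

In this range, the game of \cite{LNPR25} therefore determines, up to these factors, the memory needed to enforce a block limit.

\subsection{Modeling Assumptions}

We inherit from \cite{LNPR25} the assumption that resource usage is fixed and additive, and we likewise measure capacity in the worst case. Our results concern which blocks are valid. They say nothing about the incentives created by fees.

The lower bounds need operations that are small relative to a block, and a meter that accepts feasible blocks in every order. To give the meter free scratch memory within a transaction, take the operations to be the transaction types. Randomness that the block builder knows in advance does not help, since it can be fixed. We do not treat randomness hidden from the builder, or hints that the builder supplies. Finally, we have a formula for $\lambda_k$ on every system, but not for $\mu_k$ when $k\ge2$. Finding one is an open problem.

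\appendix
\section{Appendix}

\subsection{Labeling the States of a Meter}\label{app:labels}

Fix a meter with $Z$ states and loss $\alpha$ at capacity $B$. Call a state \emph{live} if some feasible block reaches it. A live state is accepting, so every block that reaches it has load at most $\alpha B$. There are finitely many such blocks, because all $g_i$ are positive. For a non-negative vector $f\in\mathbb{R}^m$ and a live state $v$, define
\[
h_f(v)=\max\{f\cdot x(\sigma):\sigma\text{ reaches }v\}.
\]
We use three properties.
\begin{enumerate}
\item[(P1)] If $f$ is entrywise at most some column of $W$, then $h_f(v)\le\alpha B$.
\item[(P2)] If $\sigma$ leads from a live state $v$ to a live state $v'$, then $h_f(v')\ge h_f(v)+f\cdot x(\sigma)$. To see this, append $\sigma$ to a block that attains $h_f(v)$.
\item[(P3)] A feasible block visits only live states, since its prefixes are feasible. It visits none of them twice, by (P2) with $f=g$.
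\end{enumerate}

Given non-negative vectors $f_1,\dots,f_p$ and shifts $z_1,\dots,z_p$, the \emph{labels} of a live state $v$ are the numbers $H_t(v)=h_{f_t}(v)+z_t$. For a given $k$, call $v$ \emph{$\Delta$-crowded} if some $k+1$ of its labels lie in a closed interval of length $\Delta$.

\begin{lemma}\label{lem:shift}
For all $\Delta,R>0$ there are shifts in $[0,R]$ for which at most $Zp^{k+1}(\Delta/R)^k$ live states are $\Delta$-crowded.
\end{lemma}

\begin{proof}
Choose the shifts independently and uniformly in $[0,R]$. If $v$ is crowded, there are distinct indices $t_0,\dots,t_k$ such that $H_{t_1}(v),\dots,H_{t_k}(v)$ lie in $[H_{t_0}(v),H_{t_0}(v)+\Delta]$. For fixed indices and fixed $z_{t_0}$, this has probability at most $(\Delta/R)^k$. Summing over the indices and the states bounds the expected number of crowded states by $Zp^{k+1}(\Delta/R)^k$.
\end{proof}

\subsection{Proofs}\label{app:proofs}

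\begin{proof}[Proof of Observation~\ref{obs:chain}]
The first inequality is immediate. For the second, round the entries of a gas measure $A$ up to nearby rationals, obtaining $A'$. The meter stores the $k$ totals of $A'$, and moves to a permanently rejecting state when one of them exceeds $\ell(A')B$. It is order-independent and has $O(B^k)$ states. Its loss is $\ell(A')$, which can be made arbitrarily close to $\ell(A)$ because $P$ is compact. Repeating the column $g$ gives $\alpha_k\le\alpha_1$. Finally, the sum of the columns of $A$ is a one-dimensional gas measure of loss at most $k\ell(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $x^*$ be a vertex of $P$ with $g\cdot x^*=\alpha_1$. Its support $S$ satisfies $1\le|S|\le p$. The integer vector $x=\lfloor Bx^*\rfloor$ is feasible, and $g\cdot x\ge\alpha_1B-p$.

Apply Lemma~\ref{lem:shift} to the vectors $f_i=g_ie_i$ for $i\in S$, where $e_i$ is the $i$th unit vector, with $\Delta=1$ and $R=pZ^{1/(k+1)}$. At most $Zp^{k+1}/R^k=R$ states are crowded. By (P1), every label lies between $0$ and $U=\alpha B+R$.

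We build a block with count vector $x$, one operation at a time. Call $i\in S$ \emph{pending} if fewer than $x_i$ copies of it have been placed. At state $v$, append a pending operation $i$ whose label $H_i(v)$ is smallest.

To analyze this, keep a list with one entry for each $i\in S$. The entry is the current label of $i$ if $i$ is pending, and $U$ otherwise. Add $k$ more entries that always equal $U$. Let $\Phi$ be the sum of the $k$ smallest entries. Then $0\le\Phi\le kU$, and $\Phi$ is a non-decreasing function of each entry.

Consider a step that appends $i$ and moves from $v$ to $v'$. Before the step, $H_i(v)$ is a smallest entry of the list. By (P2) no entry decreases, and
\[
H_i(v)+g_i\le H_i(v')\le U.
\]
So the entry of $i$ grows by at least $g_i$, whether or not $i$ remains pending.

Suppose that $v$ is not crowded. We claim that, before the step, the $(k+1)$st smallest entry is at least $H_i(v)+g_i$. If that entry equals $U$, this follows from the last display. Otherwise the $k+1$ smallest entries are all labels of $v$, so the largest of them exceeds $H_i(v)+1\ge H_i(v)+g_i$. By the claim, raising only the entry of $i$ by $g_i$ would raise $\Phi$ by exactly $g_i$. The actual step therefore raises $\Phi$ by at least $g_i$.

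Hence the steps taken from uncrowded states have total gas at most $kU$. By (P3), at most $R$ steps are taken from crowded states, and each has gas at most $1$. We conclude that
\[
\alpha_1B-p\le g\cdot x\le k(\alpha B+R)+R.
\]
Since $p\le R$ and $k+2\le3k$, this gives $\alpha\ge\alpha_1/k-3R/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:accounts}]
Note that one copy each of $a$ pairwise disjoint operations forms a vector in $P$.

\medskip\noindent\emph{Gas measures.}
Let $A$ be a $k$-dimensional gas measure. Each operation $i$ has $A_{ir}\ge\norm{e_i}=1$ for some $r$. If $N\ge aks$, there are $ak$ pairwise disjoint operations, and $a$ of them share the same $r$. Thus $\ell(A)\ge a$, and $\alpha_k=a$.

\medskip\noindent\emph{Order-independent meters.}
We use Theorem~\ref{th:rank}, whose proof does not depend on this one. Let $M\ge W$ have rank at most $k$ and $\ell(M)\le a$. Since $e_i\in P$, the entries of $M$ lie in $[0,a]$. Its rows thus lie in a ball of radius $a$, for the maximum norm, in a space of dimension at most $k$. By the usual volume bound, this ball is covered by at most $(1+4a/\epsilon)^k$ sets of diameter at most $\epsilon$. If $N$ is large in terms of $a,s,k,\epsilon$, one of these sets contains the rows of $a$ pairwise disjoint operations. Let $j$ be an account of the first of them. All $a$ rows have $M_{ij}\ge1-\epsilon$, so $\ell(M)\ge a(1-\epsilon)$. As $\lambda_k\le a$, we get $\lambda_k\to a$.

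\medskip\noindent\emph{Lower bound for general meters.}
It suffices to treat $k\ge s$, since for $k<s$ a family with $o(B^{k+1})$ states also has $o(B^{s+1})$ states. Fix $N\ge2sa+k$, and consider a family with loss $\alpha$ and $Z=o(B^{k+1})$ states, at a capacity $B\ge2s$. Apply Lemma~\ref{lem:shift} to the $N$ account columns of $W$, with $\Delta=s$ and $R=Z^{1/(k+1)}=o(B)$. At most $N^{k+1}s^kR=o(B)$ states are crowded.

We build a block in $T=\lfloor(a-1)B/k\rfloor$ rounds of $k$ operations each. An account is \emph{open} if it has been touched at most $B-s$ times so far. At most $saB/(B-s)\le2sa$ accounts ever cease to be open, so at least $k$ are always open. In each round, take the $k$ open accounts with the smallest labels and arrange them in a cycle. For each of the $k$ starting positions, append the operation formed by $s$ consecutive accounts. This touches each chosen account exactly $s$ times, and the block stays feasible.

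Let $\tau$ be the smallest label of an open account. It is non-negative and never decreases. If a round starts at an uncrowded state, then every open account that was not chosen has label more than $\tau+s$. By (P2), every chosen account ends the round with label at least $\tau+s$. Such a round therefore raises $\tau$ by at least $s$. By (P3), after all rounds we have $\tau\ge sT-o(B)$.

Let $\delta=sa/(N-s)\le1/2$. There have been at most $saB$ touches, so each of the $s$ least touched accounts has been touched at most $\delta B$ times. In particular these accounts are open. Append $\lfloor(1-\delta)B\rfloor$ copies of the operation that they form. The block is still feasible, and by (P1) and (P2),
\[
\alpha B+R\ \ge\ sT+(1-\delta)B-o(B).
\]
Letting $B\to\infty$ gives $\alpha\ge1+(a-1)s/k-\delta$, and $\delta\to0$ as $N\to\infty$.

\medskip\noindent\emph{Upper bound for general meters.}
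For $k\le s$ a single gas counter has loss $a$. Let $k>s$ and $\alpha=1+(a-1)s/k$. The meter stores non-negative integers $d$ and $c_1,\dots,c_N$, all initially zero. On reading an operation it adds $1$ to $c_j$ for each account $j$ of the operation. If at least $k$ of the $c_j$ are now positive, it \emph{flushes}: it subtracts $1$ from every positive $c_j$ and adds $1$ to $d$. It then rejects permanently unless
\begin{equation}\label{eq:tests}
d+c_j\le\alpha B\ \text{ for all }j,
\qquad\text{and}\qquad
kd+\sum_jc_j\le saB.
\end{equation}
A flush returns to zero every counter that was zero before the operation. So between operations at most $k-1$ of the $c_j$ are positive, and there are $O(B^k)$ states.

Suppose that $t$ operations have been read, $u_j$ of which touch account $j$. Each flush removes between $k$ and $k+s-1$ units from the $c_j$, so
\begin{equation}\label{eq:total}
kd+\sum_jc_j\ \le\ st\ \le\ \frac{k+s-1}{k}\Bigl(kd+\sum_jc_j\Bigr).
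\end{equation}
Also $d+c_j=u_j+d_j$, where $d_j$ is the number of flushes that began with $c_j=0$. An accepted block therefore has $u_j\le\alpha B$ for all $j$, and $t/a\le(1+(s-1)/k)B\le\alpha B$. Its load is at most $\alpha B$.

It remains to check \eqref{eq:tests} when the operations read so far form a feasible block. The second test follows from \eqref{eq:total}. For the first, fix $j$ and let $\Psi=\sum_{l}\max\{c_l-c_j,0\}$. Adding an operation does not raise $\Psi$ if it touches $j$, and raises it by at most $s$ otherwise. A flush leaves $\Psi$ unchanged if $c_j>0$, and lowers it by at least $k$ if $c_j=0$. Hence $kd_j\le s(t-u_j)$, and
\[
d+c_j\le\Bigl(1-\frac sk\Bigr)u_j+\frac sk\,t\le\Bigl(1-\frac sk\Bigr)B+\frac sk\,aB=\alpha B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
Theorem~\ref{th:main} gives $\alpha_k\le\alpha_1\le k\mu_k$. In the account system with $s=1$, the ratio $\alpha_k/\mu_k$ tends to $ak/(a+k-1)$ as $N\to\infty$. This tends to $k$ as $a\to\infty$.
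\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
\emph{From a matrix to a meter.}
Let $M\ge W$ have rank at most $k$. For $\epsilon>0$, the matrix $M+\epsilon(M\one)\one^{\mathsf T}$ also has rank at most $k$, and it exceeds $W$ strictly in every entry. Factor it as $FC$, where $F$ has $k$ columns. Perturb $F$ slightly to make it rational, and rescale the two factors to make $F$ integral. This yields $M'=FC\ge W$ with $\ell(M')$ as close to $\ell(M)$ as we wish.

The meter stores $F^{\mathsf T}x\in\mathbb{Z}^k$, and moves to a permanently rejecting state when an entry of $C^{\mathsf T}F^{\mathsf T}x$ exceeds $\ell(M')B$. These entries never decrease, since $M'\ge0$, so the meter is order-independent. It accepts all feasible blocks, and accepted blocks have load at most $\ell(M')B$. They thus have $O(B)$ operations, so there are $O(B^k)$ states.

\medskip\noindent\emph{From a meter to a matrix.}
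Consider an order-independent family with loss $\alpha$ and $Z=o(B^{k+1})$ states, at a large capacity $B$. For count vectors, write $u\sim u'$ if they reach the same state. By determinism, $u\sim u'$ implies $u+y\sim u'+y$ for every count vector $y$. Put $L=\lceil Z^{1/(k+1)}\rceil=o(B)$ and
\[
V=\operatorname{span}\bigl\{u'-u:\ u,u'\in\{0,\dots,L\}^m,\ u\sim u'\bigr\}\subseteq\mathbb{R}^m.
\]
The codimension of $V$ is at most $k$. Otherwise some $k+1$ unit vectors would be linearly independent modulo $V$. Their $(L+1)^{k+1}>Z$ combinations with coefficients in $\{0,\dots,L\}$ would then reach distinct states.

Choose a basis $d_1,\dots,d_r$ of $V$ from among the differences that span it. Then $r\le m$, and the entries of each $d_t$ lie in $[-L,L]$. If $d_t=u'-u$ and $y\ge L\one$ is an integer vector, we may add $y-u$ or $y-u'$ to both sides of $u\sim u'$. This shows that
\begin{equation}\label{eq:move}
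y\sim y\pm d_t\qquad\text{for every integer vector }y\ge L\one.
\end{equation}

Let $K=(m+1)L$ and $B'=B-(K+1)\norm{\one}=B-o(B)$. We claim that for all real vectors $x,y$,
\begin{equation}\label{eq:fiber}
x\in P,\quad y\ge0,\quad y-x\in V\quad\Longrightarrow\quad\norm{y}\le\alpha B/B'.
\end{equation}
The count vector $x^0=\lceil B'x\rceil+K\one$ has load at most $B'+(K+1)\norm{\one}=B$, so it is accepted. Write $B'(y-x)=\sum_tb_td_t$, changing the signs of the $d_t$ so that all $b_t\ge0$. As $\theta$ runs from $0$ to $1$, follow the vector
\[
x^\theta=x^0+\sum_t\lfloor\theta b_t\rfloor d_t,
\]
making simultaneous jumps one at a time. Each jump adds a single $d_t$, and the coefficient of each $d_t$ always stays within $1$ of $\theta b_t$. So every vector along the way is at least
\[
B'\bigl((1-\theta)x+\theta y\bigr)+(K-mL)\one\ \ge\ L\one.
\]
By \eqref{eq:move} we have $x^1\sim x^0$, so $x^1$ is accepted too. Since $x^1\ge B'y$, this proves \eqref{eq:fiber}.

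Now let the columns of a matrix $F$ span $V^\perp$, and let $w_j$ be the $j$th column of $W$. By \eqref{eq:fiber}, the feasible linear program
\[
\max\{w_j\cdot y:\ x,y\ge0,\ W^{\mathsf T}x\le\one,\ F^{\mathsf T}(y-x)=0\}
\]
has value at most $\alpha B/B'$. Its dual provides a vector $c_j$ and a vector $\pi\ge0$ such that
\[
w_j\le Fc_j\le W\pi\qquad\text{and}\qquad\one\cdot\pi\le\alpha B/B'.
\]
In particular $(Fc_j)\cdot x\le\alpha B/B'$ for all $x\in P$. The matrix $M$ with columns $Fc_1,\dots,Fc_n$ thus has rank at most $k$, dominates $W$, and has $\ell(M)\le\alpha B/B'$. Let $B\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sqrt}]
Let $M\ge W$ have rank $d\le k$. Write $M=FC$, where the columns $c_1,\dots,c_n$ of $C$ span $\mathbb{R}^d$. Choose indices $j_1,\dots,j_{2k}$, with repetition allowed, to maximize the determinant of $G=\sum_tc_{j_t}c_{j_t}^{\mathsf T}$. This determinant is positive.

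Fix $j$ and put $G'=G+c_jc_j^{\mathsf T}$. Removing one of the $2k+1$ terms $cc^{\mathsf T}$ from $G'$ multiplies its determinant by $1-c^{\mathsf T}(G')^{-1}c$. The $2k+1$ numbers $c^{\mathsf T}(G')^{-1}c$ sum to $d$. By the choice of $G$, the one belonging to $c_j$ is the smallest, so it is at most $1/2$. The Cauchy--Schwarz inequality gives $(c_j\cdot z)^2\le\frac12z^{\mathsf T}G'z$ for all $z$, that is, $(c_j\cdot z)^2\le z^{\mathsf T}Gz$.

For $x\ge0$, take $z=F^{\mathsf T}x$ and write $u=M^{\mathsf T}x\ge0$. Then
\[
\norm{x}^2\le\max_ju_j^2\le\sum_{t=1}^{2k}u_{j_t}^2\le k\max_{r\le k}\bigl(u_{j_{2r-1}}+u_{j_{2r}}\bigr)^2.
\]
So $A_{ir}=\sqrt{k}\,(M_{ij_{2r-1}}+M_{ij_{2r}})$ defines a $k$-dimensional gas measure, and $\ell(A)\le2\sqrt{k}\,\ell(M)$. The first statement now follows from Theorem~\ref{th:rank}.

The second statement is trivial for $k<4$. For $k\ge4$, Bertrand's postulate gives a prime $q$ with $\sqrt{k}/2\le q\le\sqrt{k}$. Take the account system with $s=1$, $a=q$ and $N=q^5$. Since $q^4\ge4q^2\ge k$, Theorem~\ref{th:accounts} gives $\alpha_k=q$.

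Identify the accounts, and hence the operations, with the polynomials of degree at most $4$ over $\mathbb{F}_q$. Let $F$ be the incidence matrix between the graphs of these polynomials and the $q^2$ points of $\mathbb{F}_q^2$. Let $M$ consist of $FF^{\mathsf T}/q$ in the account columns and $F\one/q^2=\one/q$ in the shared column. Its rank is at most $q^2\le k$. The matrix $FF^{\mathsf T}/q$ has ones on the diagonal and entries in $[0,4/q]$ elsewhere, so $M\ge W$. For $x\in P$ and any account $j$,
\[
\sum_ix_iM_{ij}\le x_j+\frac4q\sum_ix_i\le5,
\]
and the shared column gives at most $1$. Thus $\lambda_k\le5$, and $\alpha_k/\lambda_k\ge q/5\ge\sqrt{k}/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bits}]
Measure resources in units of $\gamma$, so that the capacity is $C=B/\gamma$. Cut operation $i$ into $\lceil g_i/\gamma\rceil\le2g_i/\gamma$ equal \emph{pieces}, each a vector in $[0,1]^n$. A feasible block has at most $T=2\alpha_1C$ pieces. The meter counts pieces and rejects if there are more. Let $\eta=1/(4L)$ and $r=\lceil32kL^2\ln(3n)\rceil$.

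Any $2r$ pieces with sum $u$ can be \emph{halved}: there are $r$ of them, with repetition allowed, whose sum $u'$ satisfies
\begin{equation}\label{eq:halve}
|2u'_j-u_j|\le\eta u_j+2\ln(3n)/\eta\qquad\text{for all }j.
\end{equation}
Indeed, draw the $r$ pieces independently and uniformly. A sum $X$ of independent $[0,1]$ variables with $\mathbb{E}X=\nu$ satisfies $\mathbb{E}e^{\pm\eta(X-\nu)}\le e^{\eta^2\nu}$. By Markov's inequality, each of the $2n$ one-sided bounds in \eqref{eq:halve} fails with probability at most $1/(3n)$, so a halving exists. Fix one for each multiset of $2r$ pieces.

The meter keeps buffers $0,\dots,L$, and a piece in buffer $t$ has weight $2^t$. New pieces enter buffer $0$. When a buffer holds $2r$ pieces, it is emptied and their halving enters the next buffer. Total weight is preserved, so buffer $t$ is emptied at most $T/(2^{t+1}r)$ times, and buffer $L$ never fills. The state takes $O(Lr\log(2m))$ bits, as required.

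Fix a resource $j$. Let $Y_t$ be the weighted usage of $j$ by the pieces now in buffers $0,\dots,t-1$, together with all pieces that ever entered buffer $t$. Then $Y_0$ is the true usage, and $Y_L$ can be read off the state. Summing \eqref{eq:halve} over the halvings of buffer $t$ gives
\[
|Y_{t+1}-Y_t|\le\eta Y_t+\xi,\qquad\text{where }\xi=\frac{T\ln(3n)}{r\eta}.
\]
Since $(1+\eta)^L\le4/3$ and $(1-\eta)^L\ge3/4$, we get
\[
\tfrac34Y_0-L\xi\le Y_L\le\tfrac43(Y_0+L\xi).
\]
The meter accepts if $Y_L\le\frac43(C+L\xi)$ for every resource. All feasible blocks pass. Any block that passes has $Y_0\le2C+4L\xi\le(2+\alpha_1/k)C$ for every resource.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Apply Theorem~\ref{th:main} with $k=\lfloor\alpha_1/(2\alpha)\rfloor\ge1$. It gives $Z^{1/(k+1)}\ge\alpha B/(3p)\ge2$, so $\log_2Z\ge k+1\ge\alpha_1/(2\alpha)$. For the upper bound, apply Theorem~\ref{th:bits} with $k=\lceil3\alpha_1/\alpha\rceil$. The loss is at most $2+\alpha/3\le\alpha$, and $L=O(\log(2nB/\gamma))$ because $\alpha_1\le n$.
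\end{proof}

\end{document}
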